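# Submodular Task Allocation with an Unobserved Team: The Optimal Ratio Is $N^{-1/4}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of the $1/2$-approximation of Liu et al. for submodular multi-agent reinforcement learning survives when the set of active agents changes arbitrarily. We fix a pool of $N$ agents and one normalized monotone submodular utility, and let only the *roster* of active agents vary. If agents act without seeing the roster, the best worst-case ratio to the roster's optimum is $N^{-1/4}$ up to polylogarithmic factors. One factorized categorical policy attains this ratio on all rosters simultaneously, and projected gradient ascent with difference rewards attains it on average over time, with no path-length term. The matching impossibility result allows shared randomness and $b$ arbitrary bits of roster information per agent, and uses $O(2^bN)$ actions per agent. It shows that the exponent remains $1/4$ for $b=N^{o(1)}$, and that a constant ratio on all instances requires $b=\Omega(N)$.

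## 1 Introduction

In an open multi-agent system, a policy is trained for a pool of agents and executed by whichever agents are present. When the team utility has diminishing returns, an agent's best action depends on its teammates, whom it may not see.

Liu et al. [1] study this setting through the Partition Multilinear Extension (PME), the expected utility of a factorized categorical policy. Their algorithm SubMAPG-$x$ earns half of the stagewise optimum up to regret $O(\sqrt{(1+\mathcal P_T)T})$, where $\mathcal P_T$ is the path length of the optimal solutions. This is informative when the system varies slowly. Their experiments suggest that more could be true: neural policies trained with all agents present keep performing well when agents arrive and depart. One might hope that centralized training on a known utility can replace slow variation. This leads to our question:

*If the utility is fixed and known, but the roster is arbitrary, what fraction of the optimum can decentralized execution guarantee?*

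There are two difficulties. A hard instance must give each roster its own good joint action while making the others nearly worthless. Rosters overlap, so these requirements must be reconciled in a single submodular function. A matching guarantee must exploit the same overlap, because arguments based only on the number of active agents stop at a square root [2].

Our contributions are as follows. They concern the worst case over normalized monotone submodular utilities.

1. **An impossibility result.** Let each agent receive $b$ bits that depend arbitrarily on the roster, and let $k\approx b+\log N$. We construct instances with $O(2^bN)$ actions per agent on which every policy has ratio $O(\min\{k^{7/4}N^{-1/4},(k/N)^{1/5}\})$ (Theorem 1).

2. **A matching guarantee.** Every instance has one factorized policy, using no roster information, with ratio $\Omega(N^{-1/4}/\log N)$ on every roster (Theorem 2). We also determine the dependence on $b$, up to a factor $O(\sqrt{\log N})$, for teams of at most $n\le N^{1/3}$ agents (Theorem 3).

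3. **The limit of regret bounds without a path length.** For a fixed utility and arbitrary unobserved rosters, the largest $\alpha$ that admits sublinear dynamic $\alpha$-regret is $N^{-1/4}$ up to polylogarithmic factors. SubMAPG-$x$ attains this order once absent agents keep their marginals (Corollary 2).

**Related work.** *Online submodular coordination.* The dynamic guarantees in [1] and [3] pay for the movement of the optimal solution. So does the subsequent analysis of open systems in [4]. We ask what can be guaranteed without such a term. Gharesifard and Smith [5] restrict information about other agents' *actions* in a fixed team, which is a different constraint.

*Bayesian games.* The closest positive result is due to Fujii [2]. He compares strategies that see only their own type with the fully informed optimum of a submodular welfare function. The worst ratio is $1-1/e$ for independent types and $\Theta(n^{-1/2})$ for $n$ players with correlated types. Applied to a distribution over rosters, this gives $\Omega(N^{-1/2})$. Our results show that the exponent is $1/4$ when players have two types (Remark 2).

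*Matchings for all subsets of clients.* Konrad and Rosén [6] and Assadi et al. [7] study sparse subgraphs that serve every subset of clients. The matching-contractors of [7] are the closest hard instances. They have $N^{1+\Omega(\epsilon^2)}$ edges, partitioned into matchings. The clients of each matching lose a factor $N^{1/4-O(\epsilon)}$ if they use only their other edges. Taking these client sets as rosters bounds our ratio by $N^{-\Omega(\epsilon^2)}+N^{-1/4+O(\epsilon)}$, where the first term is the chance of guessing the matched edge. This already gives a polynomial loss, but the first term keeps it from reaching the exponent $1/4$.

*Techniques.* Our gluing step adapts the expander-and-truncation construction of Balcan and Harvey [8]. Our conditioning lemma is a submodular version of correlation rounding [9]. We also use Vetta's marginal-contribution argument [10] and a weak form of the correlation gap [11]. All of these are proved below in the form we need.

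## 2 Problem Formulation: Submodular Coordination with an Unobserved Roster

**Agents, actions, and utilities.** An *instance* has a pool $\mathcal V=[N]$ with $N\ge2$. Agent $i$ has a finite nonempty action set $\mathcal A_i$. Let $\Omega_i=\{i\}\times\mathcal A_i$ and $\Omega=\bigcup_i\Omega_i$. The utility $F:2^\Omega\to\mathbb R_{\ge0}$ is normalized, monotone, and submodular. We write $F(X\mid Y)=F(X\cup Y)-F(Y)$. Logarithms are to base two.

**Rosters.** A *roster* is a set $S\subseteq\mathcal V$. A *joint action* of $S$ consists of one element of $\Omega_i$ for each $i\in S$, and $\mathrm{OPT}(S)$ is the largest utility of a joint action. An *assignment* $A=\{a_i:i\in\mathcal V\}$ is a joint action of the whole pool, and $A_S=\{a_i:i\in S\}$. This is the model of [1] in which every stage utility is the restriction of $F$ to the active agents.

**Observations and decentralized policies.** A *$b$-bit policy* draws a shared random seed, independent of the roster. Each active agent receives its own observation in $\{0,1\}^b$, which is an arbitrary function of the roster and the seed. It then acts as a function of its observation and the seed. All these functions may depend on $F$ and on the agent's identity.

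The policy is *factorized* if observations depend only on the roster and agents sample independently given their observations. A factorized $0$-bit policy is a point $\mathbf x$ in the product of simplices $\mathcal X=\prod_i\Delta(\mathcal A_i)$. Its expected utility on $S$ is the PME, denoted $\tilde f_S(\mathbf x)$.

**Problem 1 (Coordination on Every Roster).** *A policy has ratio $\alpha$ if its expected utility is at least $\alpha\,\mathrm{OPT}(S)$ for every roster $S$. Determine $\alpha^\star(N,b)$, the supremum of all $\alpha\le1$ such that every instance with $N$ agents has a $b$-bit policy of ratio $\alpha$.*

## 3 Hard Utilities from Key Modules

In our hard instances, rosters and actions are both indexed by *keys* in $\mathcal K=\mathbb F_2^k\setminus\{0\}$, where $k\ge2$. A roster does well only if many of its agents play its key. We first build a small module with this behavior and then glue copies of it. Proofs are in Appendix B.

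### 3.1 Definition and Existence

**Definition 1 (Module).** Let $s,\lambda,\rho$ be positive integers. An *$(s,\lambda,\rho)$-module* consists of a finite set $\Gamma\supseteq[s]\times\mathcal K$, a normalized monotone submodular function $H:2^\Gamma\to[0,\lambda s]$, and, for each key $u$, a *crew* $C_u\subseteq[s]$ and a *cover* $D_u\subseteq\Gamma$, such that:

- **(M1)** $H(C_u\times\{u\}\mid D_u)\ge|C_u|$.
- **(M2)** For $j\in C_u$, we have $H((j,u)\mid D_u)\le1$, and $H((j,u')\mid D_u)\le1/\rho$ for $u'\ne u$.
- **(M3)** The average of $|C_u|$ over all keys is at least $s/3$.

The element $(j,u)$ represents agent $j$ playing $u$. The other elements of $\Gamma$ are auxiliary and cannot be played.

**Lemma 1 (Two Modules).**

1. *For every integer $\rho\ge2$, there is a $(1,\rho,\rho)$-module.*
2. *For every power of two $\rho$ with $2\le\rho\le2^k$, there is a $(k^2\rho,\,8k^2,\,\rho)$-module.*

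The first module spends utility $\rho$ on one agent. The second spends only $8k^2$ per agent, by taking the crews to be hyperplanes. This saving improves the exponent from $1/5$ to $1/4$.

### 3.2 Gluing

**Proposition 1 (From a Module to an Instance).** *Given an $(s,\lambda,\rho)$-module, put*
$$N_0=324\,k\lambda^2\rho^3s,\qquad n_0=9k\lambda\rho s.$$
*There is an instance with $N_0$ agents, each with action set $\mathcal K$, and rosters $(S_u)_{u\in\mathcal K}$ such that:*

1. *Every $|S_u|$ is at most $n_0$, and their average is at least $n_0/3$.*
2. *$\mathrm{OPT}(S_u)\ge|S_u|$.*
3. *A joint action of $S_u$ in which $\chi$ agents play $u$ has utility at most $2n_0/\rho+\chi$.*

## 4 From Difference Rewards to the Fourth Root

We now show that a loss factor $\rho$ forces a pool of order $\rho^4$. The starting point is that, at the best fixed assignment, difference rewards bound the residual value of every action. Proofs are in Appendix C.

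### 4.1 Residual Values and Overlaps

**Lemma 2 (Residual Values).** *Let $S$ be a random roster, and let the assignment $A$ maximize $R=\mathbb EF(A_S)$. There are numbers $\kappa_i\ge0$ with $\sum_i\kappa_i\le R$ such that*
$$\mathbb E[\mathbf 1_{i\in S}F(e\mid A_S)]\le\kappa_i\qquad\text{for all }i\text{ and }e\in\Omega_i.$$

If every fixed action has small residual value but an informed choice does not, then the agent's actions are valuable as a bundle.

**Lemma 3 (Action Bundles).** *Let $G$ be normalized, monotone, and submodular on $\Omega$. Let $(y,W)$ be a random pair with $y\in\Omega_i$ and $W\subseteq\Omega$. Suppose $\mathbb EG(e\mid W)\le\epsilon$ for every fixed $e\in\Omega_i$. For every integer $q\ge1$ there is a deterministic $U\subseteq\Omega_i$ with*
$$G(U)\ge q\,\mathbb EG(y\mid W)-\tbinom q2\epsilon,\qquad \mathbb EG(U\mid W)\le q\epsilon.$$

Such a bundle is almost contained in what a typical roster containing the agent covers. Rosters that share an agent therefore tend to overlap in utility. The next lemma limits this overlap.

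**Lemma 4 (Conditioning).** *Let $W,W'$ be independent, identically distributed subsets of $\Omega$ with $F(W)\le r$ almost surely. For every integer $q\ge1$ there is a deterministic $P\subseteq\Omega$ with $F(P)\le(q-1)r$ such that $G=F(\cdot\mid P)$ satisfies*
$$\mathbb E[G(W)+G(W')-G(W\cup W')]\le r/q.$$

### 4.2 The Bound at One Scale

**Proposition 2 (Fourth-Root Bound).** *If a random roster satisfies $\mathrm{OPT}(S)\ge v>0$ almost surely, then some assignment $A$ has*
$$\mathbb EF(A_S)\ge\frac{v}{840N^{1/4}}.$$

An informal count explains the exponent. Suppose each roster has $\rho r$ agents, each worth one in the optimum, while the best assignment earns $r$. Lemma 3 gives bundles worth about $\rho$, and Lemma 4 makes the average overlap about $r/\rho$. Two rosters can therefore intersect with probability only about $r/\rho^2$. When they do, they share at most about $r$ agents. Their expected intersection is at least $(\rho r)^2/N$, so $\rho^4\lesssim N$.

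## 5 Main Results: Performance Limits and Guarantees

We state the stagewise results first and then their consequences for dynamic regret. Throughout this section, $b\ge0$ is an integer and
$$k=b+\lceil\log N\rceil+1.$$
Constants are not optimized. Proofs are in Appendix D.

### 5.1 Stagewise Approximation

**Theorem 1 (Impossibility).** *For every $N\ge2$ and $b\ge0$, there are an instance with $N$ agents and fewer than $2^{b+2}N$ actions per agent, and a random roster $S$ with $\mathbb E\,\mathrm{OPT}(S)>0$, on which every $b$-bit policy has expected utility at most $\varepsilon_{N,b}\,\mathbb E\,\mathrm{OPT}(S)$, where*
$$\varepsilon_{N,b}=\min\left\{\frac{216\,k^{7/4}}{N^{1/4}},\ 58\Big(\frac kN\Big)^{1/5}\right\}.$$

**Theorem 2 (One Policy for All Rosters).** *Every instance with $N$ agents has a policy $\mathbf x^\circ\in\mathcal X$ such that*
$$\tilde f_S(\mathbf x^\circ)\ge\alpha_N\,\mathrm{OPT}(S)\quad\text{for all }S\subseteq\mathcal V,\qquad \alpha_N=\frac1{6720\,N^{1/4}\lceil\log 4N\rceil}.$$

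Thus $\alpha_N\le\alpha^\star(N,b)\le\varepsilon_{N,b}$, which gives the following.

**Corollary 1 (The Exponent and the Cost of a Constant Ratio).** *If $b\le N^{o(1)}$, then $\alpha^\star(N,b)=N^{-1/4+o(1)}$. If $\alpha^\star(N,b)\ge\alpha$, then $b\ge(\alpha/58)^5N-\log N-2$.*

Since $N$ bits describe the roster and allow ratio one, a constant ratio on all instances costs $\Theta(N)$ bits per agent.

**Remark 1 (Neural policies).** Theorem 1 applies to any architecture in which the current roster reaches an agent's action distribution through at most $b$ bits. A policy that sees the team size and the identities of a fixed number of active neighbors has $b=O(\log N)$, and its hard instance has polynomially many actions. A graph network with a $b$-bit final embedding is covered at any depth. The growth of the action sets with $b$ is unavoidable, because $b$ bits can name the optimal action among $2^b$.

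**Remark 2 (Bayesian games).** A game in the sense of [2] is an instance whose pool consists of all player–type pairs, with type profiles as rosters. Conversely, a random roster defines a game with two types per player, in which the absent type has only a null action. Hence the worst-case strategy representability gap of [2] is $n^{-1/4}$ up to polylogarithmic factors for $n$ players with two types each. The order $n^{-1/2}$ can occur only with $\Omega(n^2/\log^4n)$ types in total.

### 5.2 Teams of Bounded Size

When the pool is much larger than the team, the dependence on $b$ is a square root.

**Theorem 3 (Information and Team Size).** *Consider only rosters with at most $n$ agents.*

1. *Every instance has a factorized $b$-bit policy of ratio $1/(8\sqrt{\lceil n/g\rceil})$, where $g=1+\lfloor b/\log N\rfloor$.*
2. *If $N\ge n^3$, there is an instance with fewer than $2^{b+2}N$ actions per agent on which no $b$-bit policy has ratio above $54\sqrt{k/n}$.*

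Since $k\le4g\log N$, the optimal ratio for $N\ge n^3$ is $\min\{1,\sqrt{k/n}\}$ up to a factor $O(\sqrt{\log N})$. For $b=0$, the square-root order is due to Fujii [2].

### 5.3 Dynamic Regret Analysis

Let rosters $S_1,\dots,S_T$ arrive in sequence, and let $A_t$ be the executed joint action. Following [1], define
$$\mathrm{Regret}^\alpha_T=\sum_{t=1}^T\mathbb E[\alpha\,\mathrm{OPT}(S_t)-F(A_t)].$$
An *online $b$-bit algorithm* chooses a $b$-bit policy in each round, with unrestricted access to $F$ and to the past. SubMAPG-$x$ with uniform initialization is an online $0$-bit algorithm, because its projections act separately on each agent's coordinates.

SubMAPG-$x$ zeroes the coordinates of an absent agent, who then returns with the uniform distribution. Our variant retains them.

> **Algorithm 1: SubMAPG-$x$ with persistent marginals**
>
> Start from the uniform $\mathbf x_1\in\mathcal X$. In round $t$:
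> 1. Each $i\in S_t$ independently samples from its block of $\mathbf x_t$. This forms $A_t$.
> 2. For $i\in S_t$ and $e\in\Omega_i$, set $(\mathbf g_t)_e=F(e\mid A_t\setminus\Omega_i)$. Set all other coordinates to zero.
> 3. Let $\mathbf x_{t+1}$ be the Euclidean projection of $\mathbf x_t+\eta\mathbf g_t$ onto $\mathcal X$.

**Corollary 2 (Regret without a Path Length).**

1. *On the instance of Theorem 1, with independent copies of its random roster, every online $b$-bit algorithm has*
$$\mathrm{Regret}^\alpha_T\ge(\alpha-\varepsilon_{N,b})\,T\,\mathbb E\,\mathrm{OPT}(S).$$
2. *Let $B=\max_eF(\{e\})>0$ and $N^a=\max_i|\mathcal A_i|$. On every instance and every roster sequence, Algorithm 1 with $\eta=B^{-1}\sqrt{2/(N^aT)}$ has*
$$\mathrm{Regret}^{\alpha_N/2}_T\le BN\sqrt{N^aT/2}.$$

The path-length term in [1] therefore cannot be removed by lowering $1/2$ to a smaller constant, even for a fixed known utility.

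## 6 Conclusion

For a fixed monotone submodular utility and an arbitrary unobserved roster, decentralized execution loses a factor $N^{1/4}$ in the worst case, up to logarithms. Factorized policies and difference rewards attain this order. Shared randomness and $N^{o(1)}$ bits of observation do not improve the exponent. We have not determined the exponent for coverage utilities, or the full trade-off between pool size and $b$ when $b$ is a power of $N$.

## Appendix A: Preliminaries

We use the following standard properties of a normalized monotone submodular $F$. The value $F(X\mid Y)$ is nonnegative, nondecreasing in $X$, and nonincreasing in $Y$. It is at most $\sum_{e\in X}F(e\mid Y)$. The function $F(\cdot\mid P)$ is again normalized, monotone, and submodular. Finally,
$$\sum_{e\in X}F(e\mid X\setminus\{e\})\le F(X).\tag{A.1}$$

**Lemma 5 (Removing Correlation).** *Let $A$ be a random joint action of a fixed roster. Let $A'$ have independent components with the same marginal distributions. Then $\mathbb EF(A')\ge\frac12\mathbb EF(A)$.*

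*Proof.* Take $A'$ independent of $A$. We have
$$F(A)\le F(A')+\sum_iF(a_i\mid\{a'_j:j<i\}).$$
Replacing $a_i$ by $a'_i$ does not change the expectation of the $i$th term. After this replacement the sum telescopes to $F(A')$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 1

Give $\Xi=[\rho]^{\mathcal K}$ the uniform measure $\mu$ of total mass $\rho$, and let $\Xi_u=\{\xi:\xi_u=1\}$. Then
$$\mu(\Xi_u)=1,\qquad\mu(\Xi_u\cap\Xi_{u'})=1/\rho\quad(u\ne u').\tag{B.1}$$

**Part 1.** Let the element $(1,u)$ cover $\Xi_u$. Let $D_u$ consist of one auxiliary element that covers $\Xi\setminus\Xi_u$. Let $H$ be the measure covered, and let $C_u=\{1\}$. Then $H\le\rho$ and $H((1,u')\mid D_u)=\mu(\Xi_{u'}\cap\Xi_u)$. Conditions (M1)–(M3) follow from (B.1).

**Part 2.** Put $s=k^2\rho$.

*Step 1: well-spread vectors.* There are $z_1,\dots,z_s\in\mathbb F_2^k$ such that every subspace $L$ of codimension $c\le\log\rho$ satisfies
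$$|\{j:z_j\in L\}|\le4s\,2^{-c}.\tag{B.2}$$
To see this, choose the vectors independently and uniformly. The count is binomial with mean $\theta=s2^{-c}\ge k^2$, so the expectation of $2^{\text{count}}$ is at most $e^\theta$. Hence (B.2) fails with probability at most $(e/16)^\theta\le4^{-k^2}$. There are at most $2^{k^2}$ subspaces, so a union bound applies.

*Step 2: the function.* Let $\Gamma$ be the disjoint union of $[s]\times\mathcal K$ and $\mathbb F_2^k$. The *vector* of $(j,u)$ is $z_j$, and the vector of an auxiliary element $z\in\mathbb F_2^k$ is $z$ itself. For $X\subseteq\Gamma$, let $L(X)$ be the span of the vectors of its elements. For a subspace $L$, define
$$\Xi(L)=\bigcup_{u\in L^\perp\setminus\{0\}}\Xi_u,\qquad \mathrm{cov}_j(X)=\bigcup_{u:(j,u)\in X}\Xi_u,\qquad \phi(X,L)=\sum_{j=1}^s\mu\big(\Xi(L)\cap\mathrm{cov}_j(X)\big),$$
where orthogonality refers to the standard bilinear form. Set
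$$H(X)=8s\sum_{p=0}^{\dim L(X)-1}(k-p)+\phi(X,L(X)).$$

We need two facts about $\phi$. First,
$$\phi(X\cup Y,L)-\phi(X,L)=\sum_j\mu\big((\Xi(L)\cap\mathrm{cov}_j(Y))\setminus\mathrm{cov}_j(X)\big)\tag{B.3}$$
is nonnegative, and is nonincreasing in both $X$ and $L$. Second,
$$0\le\phi(X,L(X))\le4s.\tag{B.4}$$
For (B.4), let $c$ be the codimension of $L(X)$. Only indices with $z_j\in L(X)$ contribute, and each contributes at most $\min\{2^c,\rho\}$. If $c\le\log\rho$, apply (B.2) to $L(X)$. Otherwise apply it to a subspace of codimension $\log\rho$ containing $L(X)$.

*Step 3: monotonicity and submodularity.* Let $e$ be an element with vector $z$. By (B.3) and (B.4),
$$z\in L(X)\ \Longrightarrow\ 0\le H(e\mid X)\le4s,\tag{B.5}$$
$$z\notin L(X)\ \Longrightarrow\ \big|H(e\mid X)-8s(k-\dim L(X))\big|\le4s.\tag{B.6}$$
In the second case $\dim L(X)\le k-1$, so $H(e\mid X)\ge4s$. Thus $H$ is monotone. Also $H(\emptyset)=0$ and $H(\Gamma)=4sk(k+1)\le8k^2s$.

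Now let $X\subseteq X'$ and $e\notin X'$, and write $L=L(X)\subseteq L'=L(X')$. We show $H(e\mid X)\ge H(e\mid X')$ in four cases.

- If $z\in L$, neither span changes when $e$ is added. Apply (B.3) with $Y=\{e\}$.
- If $z\in L'\setminus L$, then $H(e\mid X)\ge4s\ge H(e\mid X')$ by (B.6) and (B.5).
- If $z\notin L'$ and $L\ne L'$, the dimensions differ by at least one. Apply (B.6) to both sets.
- If $z\notin L'$ and $L=L'$, let $L^+$ be the span of $L$ and $z$. The dimension terms cancel, and
$$H(e\mid X)-H(e\mid X')=[\phi(X',L)-\phi(X,L)]-[\phi(X'\cup\{e\},L^+)-\phi(X\cup\{e\},L^+)].$$
This is nonnegative by (B.3) with $Y=X'$.

*Step 4: crews and covers.* Let $C_u=\{j:z_j\in u^\perp\}$, and let $D_u$ be the set of auxiliary elements in $u^\perp$. For $X\subseteq C_u\times\mathcal K$, we have $L(X\cup D_u)=L(D_u)=u^\perp$ and $\Xi(u^\perp)=\Xi_u$. Therefore
$$H(X\mid D_u)=\sum_j\mu(\Xi_u\cap\mathrm{cov}_j(X)).$$
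With (B.1), this gives (M1) and (M2). Every $z_j$ is orthogonal to at least $2^{k-1}-1\ge|\mathcal K|/3$ keys, which gives (M3). ∎

### B.2 Proof of Proposition 1

Put $M=\lambda s$, $h=9k\lambda\rho$, and $d=36\lambda\rho^2$. Then $n_0=hs=9kM\rho$ and $N_0=hds$.

*Step 1: maps with few collisions.* There are maps $c_1,\dots,c_h:\mathcal K\to[d]$ such that
$$\mathrm{ex}(J):=\sum_{l=1}^h\big(|J|-|c_l(J)|\big)\le3k|J|\quad\text{for all }J\subseteq\mathcal K\text{ with }|J|\le4\rho.\tag{B.7}$$
Choose all values independently and uniformly. For a fixed $J$, reveal its $h|J|$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $4\rho/d=k/h$. Hence
$$\mathbb E\,2^{\mathrm{ex}(J)}\le(1+k/h)^{h|J|}\le e^{k|J|}.$$
By Markov's inequality and a union bound, (B.7) fails with probability at most $\sum_{j\ge1}2^{kj}(e/8)^{kj}$. This is less than one because $(e/4)^k<1/2$ for $k\ge2$.

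*Step 2: agents and rosters.* Take a disjoint copy of the module for each $(l,c)\in[h]\times[d]$. Let $\Phi$ be the sum of the copies of $H$, each evaluated on its own ground set. The agents are the triples $(l,c,j)$ with $j\in[s]$. Action $u$ of this agent is the element $(j,u)$ in copy $(l,c)$. Define
$$S_u=\{(l,c_l(u),j):l\in[h],\ j\in C_u\}.$$
Then $|S_u|=h|C_u|$, so claim 1 follows from (M3).

*Step 3: the utility.* Say that key $u$ *uses* the $h$ copies $(l,c_l(u))$. Let $\bar D_u$ be the union of the sets $D_u$ in these copies, and let $\bar D_J=\bigcup_{u\in J}\bar D_u$. For $X\subseteq\Omega$, define
$$\delta(X,J)=9kM|J|+\Phi(X\cup\bar D_J)-\sum_{u\in J}\Phi(\bar D_u),\qquad F(X)=\min\Big\{n_0,\ \min_{|J|\le2\rho}\delta(X,J)\Big\}.$$

A copy used by $p\ge1$ keys of $J$ contributes at most $(p-1)M$ to $\sum_{u\in J}\Phi(\bar D_u)-\Phi(\bar D_J)$. This difference is therefore at most $M\,\mathrm{ex}(J)$. By (B.7),
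$$\delta(X,J)\ge6kM|J|+\Phi(X\mid\bar D_J)\qquad(|J|\le4\rho).\tag{B.8}$$
So $F$ is nonnegative, and $J=\emptyset$ shows that it is normalized. It is monotone because each $\delta(\cdot,J)$ is. If $2\rho<|J|\le4\rho$, then (B.8) gives $\delta(X,J)\ge12kM\rho\ge n_0$. Hence
$$F(X)\le\delta(X,J)\qquad\text{whenever }|J|\le4\rho.\tag{B.9}$$

We check that $F(X)+F(X')\ge F(X\cup X')+F(X\cap X')$. If either term on the left equals $n_0$, this follows from monotonicity and $F\le n_0$. Otherwise, let $J,J'$ attain the two minima. We have $\bar D_{J\cup J'}=\bar D_J\cup\bar D_{J'}$ and $\bar D_{J\cap J'}\subseteq\bar D_J\cap\bar D_{J'}$. Since $\Phi$ is monotone submodular and the other terms of $\delta$ are additive in $J$,
$$\delta(X,J)+\delta(X',J')\ge\delta(X\cup X',J\cup J')+\delta(X\cap X',J\cap J').$$
Applying (B.9) to the right side proves submodularity.

*Step 4: claim 2.* Let $Y_u$ be the joint action in which all of $S_u$ plays $u$, and let $|J|\le2\rho$. Call $l\in[h]$ *shared* if $c_l(u)\in c_l(J\setminus\{u\})$. At most $6k|J|$ indices are shared. This is clear for $J=\emptyset$, and otherwise their number is at most $\mathrm{ex}(J\cup\{u\})\le3k(|J|+1)$.

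If $l$ is not shared, then $\bar D_J$ meets the copy $(l,c_l(u))$ in $D_u$ or in the empty set. In both cases, (M1) shows that this copy contributes at least $|C_u|$ to $\Phi(Y_u\mid\bar D_J)$. By (B.8) and $M\ge s$,
$$\delta(Y_u,J)\ge6kM|J|+|S_u|-6k|J|s\ge|S_u|.$$
Since also $n_0\ge|S_u|$, we obtain $F(Y_u)\ge|S_u|$.

*Step 5: claim 3.* Let $X$ be a joint action of $S_u$ in which $\chi$ agents play $u$. By (M2),
$$F(X)\le\delta(X,\{u\})=9kM+\Phi(X\mid\bar D_u)\le\frac{n_0}\rho+\frac{|S_u|}\rho+\chi\le\frac{2n_0}\rho+\chi.$$
∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 2

Let $\kappa_i=\mathbb E[\mathbf 1_{i\in S}F(a_i\mid A_{S\setminus\{i\}})]$, the expected difference reward of agent $i$. By (A.1), $\sum_i\kappa_i\le R$. Replacing $a_i$ by $e$ cannot increase the objective. Hence
$$\mathbb E[\mathbf 1_{i\in S}F(e\mid A_S)]\le\mathbb E[\mathbf 1_{i\in S}F(e\mid A_{S\setminus\{i\}})]\le\kappa_i.$$
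∎

### C.2 Proof of Lemma 3

Take independent copies $(y^l,W^l)$ for $l\in[q]$, and let $U^l=\{y^1,\dots,y^l\}$. Then
$$G(y^l\mid U^{l-1})\ge G(y^l\mid W^l\cup U^{l-1})\ge G(y^l\mid W^l)-\sum_{j<l}G(y^j\mid W^l).$$
For $j<l$, the element $y^j$ is independent of $W^l$, so each subtracted term has expectation at most $\epsilon$. Summing over $l$ gives $\mathbb EG(U^q)\ge q\,\mathbb EG(y\mid W)-\binom q2\epsilon$. Let $U$ be a realization of $U^q$ with at least this value. Since $|U|\le q$, we also have $\mathbb EG(U\mid W)\le q\epsilon$. ∎

### C.3 Proof of Lemma 4

Let $P_j$ be the union of $j$ further independent copies of $W$, and let $\Delta_j=\mathbb EF(W\mid P_j)\in[0,r]$. For some $j\in\{0,\dots,q-1\}$,
$$\frac rq\ge\Delta_j-\Delta_{j+1}=\mathbb E[F(W\mid P_j)-F(W\mid P_j\cup W')].$$
Choose a realization $P$ of $P_j$ for which the conditional expectation is at most $r/q$. Then $F(P)\le jr$, and the integrand equals $G(W)+G(W')-G(W\cup W')$. ∎

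### C.4 Proof of Proposition 2

Take $A,R,\kappa_i$ from Lemma 2. Put $W=A_S$, $r=2R>0$, and $\Lambda=(2N)^{1/4}$. The event $F(W)\le r$ has probability at least $1/2$. Condition on it for the rest of the proof, and double each $\kappa_i$. Then
$$F(W)\le r,\qquad\sum_i\kappa_i\le r,\qquad\mathbb E[\mathbf 1_{i\in S}F(e\mid W)]\le\kappa_i\quad(e\in\Omega_i).\tag{C.1}$$

*Step 1: weights.* For each roster fix an optimal joint action $\{y_i:i\in S\}$, and set
$$w_i=\frac v{\mathrm{OPT}(S)}\,F(y_i\mid\{y_j:j\in S,\ j<i\}).$$
Both $y_i$ and $w_i$ are functions of $S$. We have $\sum_{i\in S}w_i=v$. For all $Z\subseteq S$ and $X\subseteq\Omega$,
$$\sum_{i\in Z}w_i\le F(\{y_i:i\in Z\})\le F(X)+\sum_{i\in Z}F(y_i\mid X).$$
Taking $Z=\{i\in S:w_i>F(y_i\mid X)\}$ gives
$$\sum_{i\in S}\big(w_i-F(y_i\mid X)\big)_+\le F(X).\tag{C.2}$$

The weights that are at most $v/(2N)$ sum to at most $v/2$. The others lie in the four windows $(v\Lambda^{-j},v\Lambda^{1-j}]$ with $j\in[4]$. Fix a window that carries expected weight at least $v/8$, and let $Q\subseteq S$ be the agents whose weight lies in it. Define
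$$p_i=\Pr[i\in Q],\qquad m_i=\mathbb E[\mathbf 1_{i\in Q}w_i],\qquad\bar w_i=m_i/p_i,$$
ignoring agents with $p_i=0$. Then
$$\sum_im_i\ge v/8,\qquad w_i\le\Lambda\bar w_i\ \text{ whenever }i\in Q.\tag{C.3}$$

*Step 2: good agents.* Apply Lemma 4 with $q=\lceil\Lambda\rceil\le2\Lambda$ to obtain $P$ and $G$. Call agent $i$ *good* if
$$\kappa_i\le\frac{m_i}{36\Lambda}\qquad\text{and}\qquad\mathbb E[\mathbf 1_{i\in Q}G(y_i\mid W)]\ge\frac{m_i}2.$$
By (C.1), the agents violating the first condition have $\sum m_i\le36\Lambda r$. An agent violating the second satisfies
$$m_i/2\le\mathbb E\big[\mathbf 1_{i\in S}(w_i-F(y_i\mid P\cup W))_+\big].$$
Since $F(P\cup W)\le qr$, inequality (C.2) shows that these agents have $\sum m_i\le2qr\le4\Lambda r$. Thus
$$\sum_{i\text{ not good}}m_i\le40\Lambda r.\tag{C.4}$$

*Step 3: bundles.* For a good agent put $\epsilon_i=\bar w_i/(36\Lambda)$. By (C.1), every fixed $e\in\Omega_i$ satisfies
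$$\mathbb E[G(e\mid W)\mid i\in Q]\le\mathbb E[F(e\mid W)\mid i\in Q]\le\kappa_i/p_i\le\epsilon_i.\tag{C.5}$$
Apply Lemma 3 to the law of $(y_i,W)$ given $i\in Q$. We obtain a deterministic $U_i$ with
$$G(U_i)\ge\frac{q\bar w_i}2-\binom q2\epsilon_i\ge\frac{q\bar w_i}4,\qquad\mathbb E[G(U_i\mid W)\mid i\in Q]\le q\epsilon_i.\tag{C.6}$$

*Step 4: two rosters.* Let $S'$ be an independent copy of $S$, with associated sets $Q'$ and $W'$. Put
$$I=G(W)+G(W')-G(W\cup W')\ge0.$$
Submodularity and monotonicity give $G(W\cup U_i)+G(W'\cup U_i)\ge G(W\cup W')+G(U_i)$, that is,
$$I\ge G(U_i)-G(U_i\mid W)-G(U_i\mid W').\tag{C.7}$$
Let $Z$ be the set of good agents $i\in Q\cap Q'$ that satisfy both of the following, where $y_i$ and $w_i$ refer to $S$:

- (a) $G(U_i\mid W)+G(U_i\mid W')\le q\bar w_i/8$.
- (b) $F(y_i\mid W')\le w_i/2$.

For $i\in Z$, condition (a) with (C.6) and (C.7) gives $\bar w_i\le8I/q$. Condition (b) and (C.2) with $X=W'$ give $\sum_{i\in Z}w_i\le2r$. Since $\mathbb EI\le r/q$,
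$$\mathbb E\sum_{i\in Z}w_i\bar w_i\le\frac{16r}q\,\mathbb EI\le\frac{16r^2}{q^2}.\tag{C.8}$$

Now fix a good $i$ and condition on $i\in Q\cap Q'$, an event of probability $p_i^2$. The two rosters remain independent, each with the law of $S$ given $i\in Q$.

By (C.6) and Markov's inequality, (a) fails with probability at most $16/(36\Lambda)$. By (C.3), its failure contributes at most $16\bar w_i/36$ to the conditional expectation of $w_i$.

When (b) fails, $w_i<2F(y_i\mid W')$. Since $y_i$ is independent of $W'$, inequality (C.5) shows that this failure contributes at most $2\epsilon_i\le2\bar w_i/36$.

The conditional expectation of $w_i$ is $\bar w_i$, and the two failures remove at most half of it. Therefore, without the conditioning on $i\in Q\cap Q'$,
$$\mathbb E[\mathbf 1_{i\in Z}w_i]\ge p_i^2\bar w_i/2.\tag{C.9}$$

*Step 5: counting agents.* By (C.8) and (C.9), $\sum_{i\text{ good}}m_i^2\le32r^2/q^2$. The Cauchy–Schwarz inequality gives
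$$\sum_{i\text{ good}}m_i\le\frac{\sqrt{32N}\,r}q=\frac{4\Lambda^2r}q\le4\Lambda r.$$
With (C.3) and (C.4), we get $v/8\le44\Lambda r=88\Lambda R$. Hence $v\le704(2N)^{1/4}R\le840N^{1/4}R$. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 1

Suppose an $(s,\lambda,\rho)$-module has $N_0\le N$. Take the instance of Proposition 1 and pad it with agents that have one null action. Let $S=S_u$ for a uniformly random key $u$.

Fix the seed of a $b$-bit policy. Each agent then uses at most $2^b$ distinct actions, so there are at most $2^b$ keys $u$ for which it is active in $S_u$ and plays $u$. Since $|\mathcal K|\ge2^{k-1}\ge2^bN$, the expected number of agents playing the correct key is at most one. By Proposition 1, the expected utility is at most
$$\frac{2n_0}\rho+1\le\frac{3n_0}\rho\le\frac9\rho\,\mathbb E\,\mathrm{OPT}(S).\tag{D.1}$$
The bound holds for every seed, and hence for the policy.

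It remains to obtain each term of $\varepsilon_{N,b}$; we then use the instance for the smaller one. A term that is at least one holds trivially, so assume the term under consideration is less than one.

For the first term, let $\rho^*=N^{1/4}/(12k^{7/4})>18$, and let $\rho$ be the largest power of two not exceeding $\rho^*$. Then $2\le\rho\le2^k$. The second module of Lemma 1 gives $N_0=12^4k^7\rho^4\le N$. Moreover $9/\rho\le18/\rho^*=216k^{7/4}N^{-1/4}$.

For the second term, let $\rho^*=(N/(324k))^{1/5}>18$ and $\rho=\lfloor\rho^*\rfloor$. The first module gives $N_0=324k\rho^5\le N$. Moreover $9/\rho\le18/\rho^*\le58(k/N)^{1/5}$.

In both cases an agent has at most $2^k-1<2^{b+2}N$ actions. ∎

### D.2 Proof of Theorem 2

Fix $j\in\mathbb Z$. Consider the finite zero-sum game in which one player picks an assignment $A$, the other picks a roster with $\mathrm{OPT}(S)\ge2^j$, and the payoff is $F(A_S)$. Proposition 2 and the minimax theorem give a random assignment $A^j$ such that
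$$\mathbb EF(A^j_S)\ge\frac{2^j}{840N^{1/4}}\qquad\text{whenever }\mathrm{OPT}(S)\ge2^j.\tag{D.2}$$
If there is no such roster, take $A^j$ arbitrary.

Let $\nu_i=\max_{e\in\Omega_i}F(\{e\})$ and $\mathcal V_j=\{i:2^j/N\le\nu_i<2^{j+2}\}$. For a given agent $i$, the indices $j$ with $i\in\mathcal V_j$ form at most $\ell=\lceil\log4N\rceil$ consecutive integers. Draw a uniform residue modulo $\ell$, independently of the $A^j$. If $i\in\mathcal V_j$ for some $j$ with this residue, then $j$ is unique, and agent $i$ follows $A^j$. Otherwise it plays a fixed action. Call the resulting random assignment $A$.

Let $\mathrm{OPT}(S)>0$, and choose $j$ with $2^{j+1}\le\mathrm{OPT}(S)<2^{j+2}$. Every $i\in S$ has $\nu_i\le\mathrm{OPT}(S)$, so every $i\in S\setminus\mathcal V_j$ has $\nu_i<2^j/N$. It follows that
$$\mathrm{OPT}(S\cap\mathcal V_j)\ge\mathrm{OPT}(S)-2^j\ge2^j.$$
With probability $1/\ell$ the residue is that of $j$, and all of $S\cap\mathcal V_j$ follows $A^j$. By (D.2) and monotonicity,
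$$\mathbb EF(A_S)\ge\frac{2^j}{840N^{1/4}\ell}\ge\frac{\mathrm{OPT}(S)}{3360N^{1/4}\ell}.$$
Let $\mathbf x^\circ$ be the marginals of $A$, and apply Lemma 5. ∎

### D.3 Proof of Theorem 3

**Part 1.** First let $S$ be any random roster with $|S|\le n$. Take $A,R,\kappa_i$ from Lemma 2, let $W=A_S$, and let $\{y_i\}$ be an optimal joint action of $S$. Put $p_i=\Pr[i\in S]$ and $m_i=\mathbb E[\mathbf 1_{i\in S}F(y_i\mid W)]$. Then $\mathbb E\,\mathrm{OPT}(S)\le R+\sum_im_i$.

For $p_i>0$, apply Lemma 3 given $i\in S$, with $G=F$ and $\epsilon=\kappa_i/p_i$. Since $F(U)\le F(W)+F(U\mid W)$, the resulting bundle satisfies
$$qm_i-\tbinom q2\kappa_i\le p_iF(U)\le\mathbb E[\mathbf 1_{i\in S}F(W)]+q\kappa_i.$$
Summing over $i$ and taking $q=\lceil\sqrt n\rceil$ gives
$$\mathbb E\,\mathrm{OPT}(S)\le\Big(1+\frac nq+\frac{q+1}2\Big)R\le4\sqrt n\,R.$$
Given any distribution on rosters of size at most $n$ with positive optimum, apply this bound after reweighting by $1/\mathrm{OPT}(S)$. It shows that some assignment has $\mathbb E[F(A_S)/\mathrm{OPT}(S)]\ge1/(4\sqrt n)$. By the minimax theorem, some random assignment has ratio $1/(4\sqrt n)$ on all rosters of size at most $n$.

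Now form a new instance. Its agents are the nonempty groups of at most $g$ original agents, and the actions of a group are its joint actions. The utility of a set of group actions is $F$ of their union, which is normalized, monotone, and submodular. For each original roster of size at most $n$, fix a partition into at most $\lceil n/g\rceil$ groups. This is a roster of the new instance with the same optimum. The previous paragraph gives a random assignment for the groups with ratio $1/(4\sqrt{\lceil n/g\rceil})$ on these rosters.

Let each active agent observe its group, for which there are at most $N^{g-1}\le2^b$ possibilities. The agent samples independently from the distribution of its own component in that group's action. By Lemma 5, applied to each roster, this loses at most a factor two.

**Part 2.** We may assume $54\sqrt{k/n}<1$. Let $\rho^*=\sqrt{n/(9k)}>18$ and $\rho=\lfloor\rho^*\rfloor$. The first module gives $n_0=9k\rho^2\le n$ and $N_0=324k\rho^5\le n_0^3\le N$. By (D.1), the ratio is at most $9/\rho\le18/\rho^*=54\sqrt{k/n}$. ∎

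### D.4 Proof of Corollary 2

**Part 1.** Given the past, the algorithm uses a $b$-bit policy and $S_t$ has the distribution of Theorem 1. Apply that theorem in each round.

**Part 2.** We use the first-order argument of [1], with the fixed comparator $\mathbf x^\circ$ of Theorem 2. Every joint action $Y=\{y_i\}$ of $S_t$ satisfies
$$F(Y)\le F(A_t)+\sum_{i\in S_t}F(y_i\mid A_t\setminus\Omega_i).$$
Averaging over $Y$ drawn from $\mathbf x^\circ$ gives $\tilde f_{S_t}(\mathbf x^\circ)\le F(A_t)+\langle\mathbf g_t,\mathbf x^\circ\rangle$. Given $\mathbf x_t$, each agent's action is independent of the others. Thus $\mathbb E\langle\mathbf g_t,\mathbf x_t\rangle$ is the expected sum of the difference rewards, which is at most $\mathbb EF(A_t)$ by (A.1). Hence
$$\alpha_N\,\mathrm{OPT}(S_t)-2\,\mathbb EF(A_t)\le\mathbb E\langle\mathbf g_t,\mathbf x^\circ-\mathbf x_t\rangle.\tag{D.3}$$

As in [12], nonexpansiveness of the projection gives
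$$2\eta\langle\mathbf g_t,\mathbf x^\circ-\mathbf x_t\rangle\le\|\mathbf x_t-\mathbf x^\circ\|_2^2-\|\mathbf x_{t+1}-\mathbf x^\circ\|_2^2+\eta^2\|\mathbf g_t\|_2^2.$$
We have $\|\mathbf x_1-\mathbf x^\circ\|_2^2\le2N$ and $\|\mathbf g_t\|_2^2\le NN^aB^2$. Therefore
$$\sum_{t=1}^T\langle\mathbf g_t,\mathbf x^\circ-\mathbf x_t\rangle\le\frac N\eta+\frac{\eta TNN^aB^2}2=BN\sqrt{2N^aT}.$$
Summing (D.3) over $t$ and dividing by two completes the proof. ∎
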